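# Controllability and lack of controllability with one pulse per boundary point for wave equations with memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a wave equation with a continuous memory kernel in a bounded $C^2$ region of dimension $d\ge2$, under Dirichlet control. We assume that the equation without memory is exactly controllable in a shorter time, and we prove that each point of the active boundary needs to act only once. There is a measurable schedule, independent of the target and of the kernel, such that one impulse per point, with square integrable amplitude, reaches every target slightly more regular than $L^2\times H^{-1}$. One rectangular pulse per point reaches every target slightly more regular than $H^1_0\times L^2$. The extra regularity can be arbitrarily small, but it cannot be removed unless the schedule may depend on the target. For the wave equation one can also use short pulses of a fixed shape, with Fourier transform comparable to $(1+|\lambda|)^{-k}$, for targets with $k$ more derivatives. With memory this remains true for $k\le2$, and it fails for $k\ge4$ if the kernel has no zeros.

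## 1 Introduction

Exact controllability theorems for waves give each point of the active boundary its own signal, an arbitrary square integrable function of time. An actuator is usually much less flexible: it can be struck, switched on and off, or made to emit one built-in waveform. Pandolfi [9] starts from this gap between theory and practice and mentions two more realistic classes, smooth controls and piecewise smooth controls. Following Ervedoza and Zuazua [2], he studies the first class for viscoelastic systems. Here we study the second in its most economical form, in which every point acts once.

The system is
$$w''=\Delta w+bw+\int_0^tK(t-s)w(s)\,ds, \tag{1.1}$$
$$w(0)=w'(0)=0,\qquad w=f\ \text{ on }\Gamma,\qquad w=0\ \text{ on }\partial\Omega\setminus\Gamma. \tag{1.2}$$
The region $\Omega\subset\mathbb R^d$ is bounded with $C^2$ boundary, $\Gamma$ is relatively open in $\partial\Omega$, $b\in\mathbb R$, and $K$ is real and continuous. By *the wave equation* we mean the case $b=0$, $K=0$. We put $U=L^2(\Gamma)$ and $\Lambda f=(w(T),w'(T))$. For the wave equation we write $\Lambda_E$ instead of $\Lambda$. Controls are real.

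**Standing assumption.** *We have $d\ge2$, the wave equation is exactly controllable in $L^2(\Omega)\times H^{-1}(\Omega)$ at a time $T_0$ with controls in $L^2(0,T_0;U)$, and $T>T_0$.*

Let $\{\phi_n\}$ be an orthonormal basis of real Dirichlet eigenfunctions, with $-\Delta\phi_n=\lambda_n^2\phi_n$ and $0<\lambda_1\le\lambda_2\le\cdots$. We identify the state $(\sum\xi_n\phi_n,\sum\eta_n\phi_n)$ with the complex sequence $c_n=-\eta_n/\lambda_n-i\xi_n$.

A *weight* is a sequence of positive numbers $\omega_n$ which tends to $+\infty$, however slowly. We use the real Hilbert spaces
$$X_s=\Big\{c:\ \|c\|_s^2=\sum\lambda_n^{2s}|c_n|^2<\infty\Big\},\qquad X_s^\omega=\Big\{c:\ \sum\omega_n^2\lambda_n^{2s}|c_n|^2<\infty\Big\}.$$
Thus $X_0=L^2\times H^{-1}$, $X_1=H^1_0\times L^2$ and $X_2=(H^2\cap H^1_0)\times H^1_0$.

We fix $T_1\in(T_0,T)$. Controls defined on a subinterval of $(0,T)$ are extended by zero, and $H^0_0$ means $L^2$. The following facts are known.

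**Theorem 1.**

1. (Ervedoza and Zuazua [2].) *There is a linear operator $R$ with $\Lambda_ER=I$ which is continuous from $X_k$ to $H^k_0(0,T_1;U)$ for every integer $k\ge0$.*
2. (Pandolfi [8, 9]; see also [10].) *For $k=0,1,2$, the operator $\Lambda$ is continuous and surjective from $H^k_0(0,T;U)$ to $X_k$.*

It is also shown in [9] that for $k\ge3$ the memory can take $\Lambda f$ out of $X_k$.

A *schedule* is a pair of measurable functions $\tau,\sigma:\Gamma\to(0,T)$. Given an *amplitude* $a\in U$, we consider the impulses
$$f(x,t)=a(x)\,\delta(t-\tau(x)) \tag{1.3}$$
and the rectangular pulses
$$f(x,t)=a(x)\,\mathbf 1_{I(x)}(t), \tag{1.4}$$
where $I(x)$ is the interval with endpoints $\tau(x)$ and $\sigma(x)$. The controls (1.4) are square integrable. The state produced by (1.3) is given in (1.10) below.

**Definition 2.** Fix a schedule and a form of the pulses. The system is *$Y$-controllable* with these pulses if there is a continuous linear map $Y\ni c\mapsto a\in U$ such that the corresponding control satisfies $\Lambda f=c$.

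We do not require every amplitude to produce a state in $Y$. Once the schedule is fixed, the only unknown is a function of $d-1$ variables, while the target consists of two functions of $d$ variables. Nevertheless we have the following result.

**Theorem 3.** *For every weight $\omega$ there is a schedule, independent of $b$ and $K$, such that:*

1. *System (1.1) is $X_0^\omega$-controllable with the impulses (1.3).*
2. *System (1.1) is $X_1^\omega$-controllable with the rectangular pulses (1.4).*

*The weight cannot be omitted:*

3. *For every schedule, some target in $X_0$ is not reached by any control (1.3), and some target in $X_1$ is not reached by any control (1.4).*

By duality, a wave is stably determined if each boundary sensor takes a single reading. We denote the exterior normal derivative by $\gamma_1$.

**Corollary 4.** *Let $\omega$ and $\tau$ be as in Theorem 3. Let $v$ solve (1.1) with zero boundary values and initial state $(\xi,\eta)\in X_s$, $s>1+d/2$. Then*
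$$\sum_n\frac{\lambda_n^2\xi_n^2+\eta_n^2}{\omega_n^2}\le C\int_\Gamma\big|\gamma_1v(x,T-\tau(x))\big|^2\,d\Gamma,$$
*with $C$ independent of $(\xi,\eta)$.*

Next we prescribe the shape of the pulse. Let $k\ge1$ be an integer. A *waveform of order $k$* is a real function $\psi\in L^2(\mathbb R)$, supported in $[0,1]$, such that $\hat\psi(\lambda)=\int e^{-i\lambda t}\psi(t)\,dt$ satisfies
$$C^{-1}\le(1+|\lambda|)^k|\hat\psi(\lambda)|\le C\qquad(\lambda\in\mathbb R).$$
The sawtooth $(1-t)\mathbf 1_{(0,1)}$ has order $1$, and its rescaled convolution powers give all the orders. We put $\psi_\ell(t)=\ell^{-1}\psi(t/\ell)$ and consider pulses which are completed by time $T$:
$$f(x,t)=a(x)\,\psi_\ell(t-\tau(x)),\qquad a(x)=0\ \text{ where }\tau(x)>T-\ell. \tag{1.5}$$

**Theorem 5.** *Let $\psi$ be a waveform of order $k$. The following hold for every sufficiently small $\ell>0$.*

1. *If $k\le2$, system (1.1) is $X_k^\omega$-controllable with the pulses (1.5) and the function $\tau$ of Theorem 3. For the wave equation this holds for every $k$.*
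2. *If $k\ge4$ and $K$ has no zeros in $[0,T]$, then no control (1.5) reaches a nonzero target in $X_3$, whatever $\tau$ and $a\in U$ are.*

So, for pulses of a fixed shape, the loss of regularity found in [9] puts every nonzero regular target out of reach.

**Remark 6.**

1. Each element of $X_k$ belongs to some $X_k^\omega$. Hence, if the schedule may depend on the target, *every state in $L^2\times H^{-1}$ is reached with one impulse per point, and every state of finite energy is reached with one rectangular pulse per point.* With $\omega_n=\log(2+n)$, one schedule serves all the spaces $X_{k+\epsilon}$, $\epsilon>0$.
2. The free evolution preserves $X_k^\omega$, by (1.6) and Gronwall's inequality. So the positive results extend to initial states in this space.
3. The schedule is very irregular, and some irregularity is unavoidable (Remark 12). Our results are existence theorems, not design procedures. They fail for $d=1$, where $U$ has finite dimension.
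4. We leave open the case $k=3$ of Theorem 5 in the presence of memory.
5. Item 1 of Theorem 3 has an analogue for every exactly controllable semigroup system with compact resolvent and nonatomic control space (Theorem 13).

To our knowledge, Theorem 3 is new even for the wave equation. The closest result we know is due to Khapalov [6], who constructs curves along which a moving point source controls the wave equation. There controllability is approximate with square integrable intensities, and exact with intensities in the dual of $L^\infty$. Gugat and Leugering [5] show that bang-bang-off controls reach only very special states of a string. Pouchol, Trélat and Zhang [11] prove approximate controllability of parabolic equations with on-off controls.

The idea of the proof is that, if $\tau$ oscillates enough, an impulse (1.3) can differ from an ordinary control by a term which is *smooth in time*, with values in a weak space of functions of $x$. The theory of smooth controls then applies to this term. The construction of $\tau$ is related to Riesz products and to the elimination of randomization of Dvoretzky, Wald and Wolfowitz [1], who preserve finitely many moments. The link between irregular functions and regular occupation densities is classical [3].

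### 1.1 Preliminaries

We denote convolution in time by $*$ and the inner product of $U$ by $\langle\cdot,\cdot\rangle$. We put
$$Lv=bv+K*v,\qquad \Psi_n=\frac{\gamma_1\phi_n}{\lambda_n},\qquad f_n(t)=\langle f(t),\Psi_n\rangle .$$
The Fourier coefficients of $w$ satisfy $w_n''=-\lambda_n^2w_n+Lw_n-\lambda_nf_n$. Hence the coordinates $z_n=-w_n'/\lambda_n-iw_n$ of the state satisfy
$$z_n'=i\lambda_nz_n+\lambda_n^{-1}L\operatorname{Im}z_n+f_n. \tag{1.6}$$
Let $Z_n$ solve (1.6) with $f_n=0$ and $Z_n(0)=1$. Equivalently,
$$Z_n''=-\lambda_n^2Z_n+LZ_n,\qquad Z_n(0)=1,\quad Z_n'(0)=i\lambda_n. \tag{1.7}$$
For the wave equation $Z_n(t)=e^{i\lambda_nt}$. From (1.6) and Gronwall's inequality we have, on $[0,T]$,
$$|Z_n|\le C,\qquad |Z_n'|\le C\lambda_n,\qquad \Big|\lambda_n\int_0^tZ_n\,ds\Big|\le C. \tag{1.8}$$
The solution of (1.1)–(1.2) is given by $z_n=Z_n*f_n$, so that
$$(\Lambda f)_n=\int_0^T\!\!\int_\Gamma f(x,t)\Psi_n(x)Z_n(T-t)\,d\Gamma\,dt. \tag{1.9}$$
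For the impulses (1.3), the solution by transposition has the final state
$$(\Lambda f)_n=\int_\Gamma a(x)\Psi_n(x)Z_n(T-\tau(x))\,d\Gamma. \tag{1.10}$$

For the wave equation and any $T>0$, the classical admissibility estimate [7, 12] is
$$\sup_{0\le t\le T}\sum_n|(Z_n*f_n)(t)|^2\le C\|f\|_{L^2(0,T;U)}^2. \tag{1.11}$$
It extends to (1.1) by (1.6) and Gronwall's inequality. We also use Weyl's estimate $\lambda_n\asymp n^{1/d}$.

**Lemma 7.**

1. *The operator $Ju=\{\lambda_n^{-3/4}\langle u,\Psi_n\rangle\}$ is compact from $U$ to $l^2$.*
2. *If $u\in U$ and $\{\langle u,\Psi_n\rangle\}\in l^2$, then $u=0$.*

*Proof.* Apply (1.11) for the wave equation on $(0,1)$ to the real and imaginary parts of $e^{ijt}u$. This gives
$$\sum_{j\le\lambda_n<j+1}|\langle u,\Psi_n\rangle|^2\le C\|u\|^2$$
uniformly in $j\ge0$. Since $\sum_{j\ge1}j^{-3/2}<\infty$, the operator $J$ is a norm limit of operators of finite rank.

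In item 2, the function $v=\sum\lambda_n^{-1}\langle u,\Psi_n\rangle\phi_n$ belongs to $H^1_0$ and satisfies $\int_\Omega\nabla v\cdot\nabla\phi=\langle u,\gamma_1\phi\rangle$ for $\phi\in H^2\cap H^1_0$. Taking $\phi\in C_c^\infty(\Omega)$ gives $v=0$. The traces $\gamma_1\phi$ are dense in $U$, so $u=0$. ∎

## 2 The moment operator and smooth controls

Let $f\in H^1_0(0,T;U)$. Then $z_n'=Z_n*f_n'$, and (1.6) becomes
$$i\lambda_nz_n=Z_n*f_n'-f_n-\lambda_n^{-1}L\operatorname{Im}z_n. \tag{2.1}$$
Take real parts and use (1.11). We find that the $l^2$ norm of $\{\lambda_n\operatorname{Im}z_n(t)-f_n(t)\}$ is at most $C\|f\|_{H^1}$, uniformly in $t$. We insert this in the last term of (2.1) and put $t=T$. Since $f(T)=0$,
$$i\lambda_n(\Lambda f)_n=(\Lambda f')_n-\lambda_n^{-2}\big[\langle(K*f)(T),\Psi_n\rangle+r_n\big],\qquad \|r\|_{l^2}\le C\|f\|_{H^1}. \tag{2.2}$$
For the wave equation the bracket is absent. In particular $\Lambda_E$ is continuous from $H^k_0(0,T;U)$ to $X_k$ for every $k$.

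**Lemma 8.**

1. *The operator $\Lambda-\Lambda_E$ is continuous from $L^2(0,T;U)$ to $X_1$, from $H^1_0(0,T;U)$ to $X_2$, and from $H^2_0(0,T;U)$ to $X_{9/4}$.*
2. *For $k=0,1,2$ and real $h\in H_0^{k+1}(0,T)$,*
$$|(Z_n*h)(T)|\le C\lambda_n^{-k-1}\|h\|_{H^{k+1}}.$$
*For the wave equation this holds for every $k$.*

*Proof.* By (1.6),
$$((\Lambda-\Lambda_E)f)_n=\lambda_n^{-1}\int_0^Te^{i\lambda_n(T-t)}(L\operatorname{Im}z_n)(t)\,dt .$$
This and (1.11) give the first assertion. The last term of (2.2) belongs to $X_{5/4}$ by Lemma 7. Subtracting from (2.2) the same formula for $\Lambda_E$, we obtain the second assertion from the first, and the third from the second.

For item 2, repeat the derivation of (2.2) with $h$ in place of $f_n$ and (1.8) in place of (1.11). The result is
$$\lambda_n|(Z_n*h)(T)|\le|(Z_n*h')(T)|+C\lambda_n^{-2}\|h\|_{H^1}.$$
We apply this inequality $k+1$ times. For the wave equation its last term is absent. ∎

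For completeness, we deduce item 2 of Theorem 1 from item 1 under our standing assumption. Write $\Lambda R=I+\mathcal C$. By Lemma 8, $\mathcal C$ maps $X_0\to X_1\to X_2\to X_{9/4}$ continuously, so it is compact on $X_k$ for $k\le2$. Hence the image of $H^k_0(0,T;U)$ under $\Lambda$ is closed and of finite codimension in $X_k$.

Let $\mathcal N\subset X_{-2}$ be the annihilator of $\Lambda H^2_0(0,T;U)$ for the pairing $[\alpha,c]=\operatorname{Re}\sum\alpha_nc_n$. It suffices to prove that $\mathcal N=0$. For $\alpha\in\mathcal N$ and $c\in X_2$ we have
$$[\alpha,c]=-[\alpha,\mathcal Cc]=[\alpha,\mathcal C^2c],$$
so $\alpha\in X_0$. By density $\alpha$ annihilates $\Lambda L^2(0,T;U)$, and therefore $\dim\mathcal N<\infty$.

For $f\in H^2_0(0,T;U)$, equation (1.7) gives $\lambda_n^2(\Lambda f)_n=(\Lambda(Lf-f''))_n$. So $\mathcal N$ is invariant under multiplication by $\lambda_n^2$. If $\mathcal N\neq0$, it contains some $\alpha\ne0$ supported on the indices of a single eigenvalue. These indices share the same $Z_n$, whose real and imaginary parts are linearly independent. Hence $\sum\alpha_n\Psi_n=0$ on $\Gamma$, which contradicts the surjectivity of $\Lambda_E$.

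## 3 The system with one pulse at each point

The schedule is provided by the following lemma, which is proved in the Appendix.

**Lemma 9.** *Let $\Gamma$ be a finite measure space without atoms such that $U=L^2(\Gamma)$ is separable, and let $\Theta=(0,T)^p$. Let $V$ be a Hilbert space and $Y$ a Banach space, and let $J:U\to V$ and $\tilde R:Y\to L^2(\Theta;U)$ be compact operators.*

*There are a measurable map $\vartheta:\Gamma\to\Theta$ and a Banach space $G$, continuously embedded in $L^2(\Theta;U)$, with the following properties.*

1. *$\tilde R$ is continuous from $Y$ to $G$, and $G\cap H^2_0(\Theta;U)$ is dense in $L^2(\Theta;U)$.*
2. *For every $\epsilon>0$ there are continuous linear operators $S:G\to U$ and $Q:G\to H^2_0(\Theta;V)$ such that $\|Q\|\le\epsilon$ and*
$$J\big[m(\vartheta)\,Sg\big]=\int_\Theta m(\theta)\big[Jg(\theta)+(Qg)(\theta)\big]\,d\theta \tag{3.1}$$
*for all $g\in G$ and $m\in C(\overline\Theta)$.*

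Replacing $\omega_n$ with $\min\{\omega_n,\lambda_n^{1/4}\}$ enlarges $X_k^\omega$. So we may assume that $X_{k+1/4}$ is continuously embedded in $X_k^\omega$.

Fix $\rho\in C_c^\infty(0,T)$ with integral $1$. We apply Lemma 9, once and for all, with $p=2$, $\theta=(s,s')$, the operator $J$ of Lemma 7, $Y=X_0^\omega$ and
$$(\tilde Rc)(s,s')=(Rc)(s)\,\rho(s').$$
This operator is continuous on $X_0$, hence compact on $X_0^\omega$. **The schedule is $(\tau,\sigma)=\vartheta$.** Neither $b$ nor $K$ enters its definition.

**Proposition 10.** *Let $k\ge0$, let $m_n\in C(\overline\Theta;\mathbb C)$, and put*
$$(\mathbb Mg)_n=\int_\Theta\langle g(\theta),\Psi_n\rangle\, m_n(\theta)\,d\theta .$$
*Assume that:*

* (a) *$\mathbb M$ is continuous and surjective from $L^2(\Theta;U)$ to $X_k$;*
* (b) *$|\int_\Theta h\,m_n\,d\theta|\le C\lambda_n^{-k-1}\|h\|_{H^1}$ for every real $h\in H^1_0(\Theta)$;*
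* (c) *$\mathbb M\tilde R-D$ is continuous from $X_0$ to $X_{k+1/4}$, where $D$ is multiplication by a sequence $d_n$ with $|d_n|\asymp\lambda_n^{-k}$.*

*Then there is a continuous linear map $X_k^\omega\ni c\mapsto a\in U$ which solves the moment problem*
$$\int_\Gamma a(x)\Psi_n(x)\,m_n(\vartheta(x))\,d\Gamma=c_n\qquad(n\ge1). \tag{3.2}$$

*Proof.* For $r=\{r_n\}\in H^2_0(\Theta;l^2)$ put
$$(\mathcal Er)_n=\lambda_n^{3/4}\int_\Theta r_nm_n\,d\theta.$$
By (b), $\mathcal E$ is continuous with values in $X_{k+1/4}\subset X_k^\omega$. In particular, $\mathbb Mg=\mathcal E(Jg)\in X_k^\omega$ when $g\in H^2_0(\Theta;U)$.

We first construct a continuous linear operator $B:X_k^\omega\to G$ with $\mathbb MB=I$. By (c), $\mathbb M\tilde R:X_0\to X_k$ is a compact perturbation of an isomorphism. Its image is closed and has finite codimension. By (a) and item 1 of Lemma 9, there is a finite dimensional space $\mathcal F\subset G\cap H^2_0(\Theta;U)$ such that
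$$X_k=\mathbb M\tilde RX_0+\mathbb M\mathcal F .$$
Suppose that $c=\mathbb M(\tilde Rz+e)$ belongs to $X_k^\omega$, with $z\in X_0$ and $e\in\mathcal F$. Then $Dz\in X_k^\omega$ by (c), that is, $z\in X_0^\omega$. So $(z,e)\mapsto\mathbb M(\tilde Rz+e)$ is a continuous surjection from the Hilbert space $X_0^\omega\times\mathcal F$ to $X_k^\omega$. We choose a continuous linear right inverse $c\mapsto(z,e)$ and put $Bc=\tilde Rz+e$.

Now take the $n$th component of (3.1), with $g=Bc$ and with the real and imaginary parts of $m_n$ as $m$. We obtain
$$\int_\Gamma(SBc)\,\Psi_n\,m_n(\vartheta)\,d\Gamma=c_n+(\mathcal EQBc)_n .$$
The operators $\mathcal E$ and $B$ do not depend on $\epsilon$. For small $\epsilon$, the norm of $\mathcal EQB$ in $X_k^\omega$ is less than $1$. Then $a=SB(I+\mathcal EQB)^{-1}c$ solves (3.2). ∎

For a function $g$ on $\Theta$ we write
$$g_1(s)=\int_0^Tg(s,s')\,ds',\qquad g_2(s')=\int_0^Tg(s,s')\,ds.$$
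These operations are continuous from $L^2(\Theta)$ to $L^2(0,T)$ and from $H^1_0(\Theta)$ to $H^1_0(0,T)$.

### 3.1 Controllability with impulses

Take $k=0$ and $m_n(s,s')=Z_n(T-s)$. Then $\mathbb Mg=\Lambda g_1$. Condition (a) follows from Theorem 1, and (b) from item 2 of Lemma 8. Since $\mathbb M\tilde R=I+(\Lambda-\Lambda_E)R$, condition (c) holds with $d_n=1$. By (1.10), the equalities (3.2) say that the impulses reach $c$. *This proves item 1 of Theorem 3.*

To prove Corollary 4, first let $\xi$ and $\eta$ be finite sums of eigenfunctions. By (1.7),
$$\gamma_1v(x,t)=\operatorname{Re}\sum_n(\lambda_n\xi_n-i\eta_n)\Psi_n(x)Z_n(t).$$
If $a$ is the amplitude associated with $c\in X_0^\omega$, then
$$\operatorname{Re}\sum_n(\lambda_n\xi_n-i\eta_n)c_n=\int_\Gamma a(x)\,\gamma_1v(x,T-\tau(x))\,d\Gamma .$$
The inequality follows by taking the supremum over the unit ball of $X_0^\omega$. For data in $X_s$, $s>1+d/2$, the series for $\gamma_1v$ converges uniformly, by (1.8) and Lemma 11 below applied to dyadic blocks. So we can pass to the limit.

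### 3.2 Controllability with rectangular pulses

Take $k=1$ and $m_n(s,s')=\int_s^{s'}Z_n(T-t)\,dt$. Then
$$\mathbb Mg=\Lambda f,\qquad f(t)=\int_0^t(g_1-g_2)\,ds\in H^1_0(0,T;U).$$
Every $f\in H^1_0(0,T;U)$ arises in this way, from $g=f'(s)\rho(s')$. So (a) follows from Theorem 1. If $h\in H^1_0(\Theta)$, the primitive of $h_1-h_2$ belongs to $H^2_0(0,T)$, and Lemma 8 gives (b).

For $g=\tilde Rz$ we have $f'=Rz-\rho u$, where $u=\int_0^TRz\,dt$. Therefore
$$i\lambda_n(\Lambda_Ef)_n=z_n-(\Lambda_E(\rho u))_n,\qquad\|\Lambda_E(\rho u)\|_1\le C\|z\|_0 .$$
Together with Lemma 8, this gives (c) with $d_n=1/(i\lambda_n)$.

If $a$ solves (3.2), the control (1.4) with amplitude $a\operatorname{sign}(\sigma-\tau)$ reaches $c$. *This proves item 2 of Theorem 3.*

## 4 When the shape of the pulse is prescribed

In this section we prove Theorem 5. We assume $\ell\le1$ and $2\ell<T-T_1$.

### 4.1 Controllability

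Let $k\le2$, or let (1.1) be the wave equation. Choose a smooth function $\chi$ which equals $1$ for $s\le T-2\ell$ and vanishes for $s\ge T-\ell$. Put
$$m_n(s,s')=\chi(s)\int_0^TZ_n(T-t)\psi_\ell(t-s)\,dt,\qquad\text{so that}\qquad\mathbb Mg=\Lambda\big(\psi_\ell*(\chi g_1)\big).$$
Convolution with $\psi_\ell$ is continuous from $H^j_0(0,T-\ell)$ to $H_0^{j+k}(0,T)$ for $j=0,1$. This gives the continuity in (a) and, by Lemma 8, condition (b). Moreover $\chi Rz=Rz$ and
$$(\Lambda_E(\psi_\ell*Rz))_n=\hat\psi(\ell\lambda_n)\,z_n. \tag{4.1}$$
So (c) holds with $d_n=\hat\psi(\ell\lambda_n)$. For the wave equation, (4.1) also proves that $\mathbb M$ is surjective.

It remains to prove surjectivity for (1.1), when $k\le2$ and $\ell$ is small. In this argument the constants do not depend on $\ell$. Let $\|c\|_k\le1$. Write
$$c_n/\hat\psi(\ell\lambda_n)=z_n^-+z_n^+,$$
where $z^-$ is supported on the indices with $\ell\lambda_n\le1$ and $z^+$ on the others. Then $\|z^-\|_k\le C$ and $\|z^+\|_0\le C\ell^k$.

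Convolution with $\psi_\ell$ has norm at most $C$ in $H^k(\mathbb R;U)$, and at most $C\ell^{-k}$ from $L^2(\mathbb R;U)$ to $H^k(\mathbb R;U)$. Hence $f=\psi_\ell*R(z^-+z^+)$ satisfies
$$\Lambda_Ef=c,\qquad\|f\|_{H^k}\le C.$$
By Lemma 8, $\Lambda f-c$ lies in a compact subset of $X_k$ which is independent of $c$ and $\ell$.

By Theorem 1, this set is covered by finitely many balls of radius $1/4$ with centres $\Lambda h_j$, where $h_j\in C_c^\infty((0,T);U)$. For small $\ell$, every $h_j$ is supported in $(0,T-2\ell)$ and
$$\big\|\Lambda\big(\psi_\ell*h_j/\hat\psi(0)-h_j\big)\big\|_k\le1/4 .$$
For a suitable $j$, the function $h=R(z^-+z^+)-h_j/\hat\psi(0)$ therefore satisfies
$$\chi h=h,\qquad\|h\|_{L^2}\le C,\qquad\|\Lambda(\psi_\ell*h)-c\|_k\le1/2 .$$
Note that $h=g_1$ for $g=h(s)\rho(s')$. Repeating the construction on the remainder and summing a geometric series, we see that $\mathbb M$ is surjective.

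If $a$ solves (3.2), the control (1.5) with amplitude $a\chi(\tau)$ reaches $c$. *This proves item 1 of Theorem 5.*

### 4.2 Lack of controllability

Here we use the boundary term responsible for the loss of regularity in [9]. If $k\ge4$, then $\psi\in H^3(\mathbb R)$. So every control (1.5) belongs to $H^3_0(0,T;U)$, and $\Lambda f'\in X_2$.

Suppose that $\Lambda f\in X_3$. Then (2.2) shows that $\{\langle(K*f)(T),\Psi_n\rangle\}\in l^2$. By Lemma 7, $(K*f)(T)=0$. That is,
$$\int_0^1K(T-\tau(x)-\ell s)\,\psi(s)\,ds=0$$
for almost every $x$ with $a(x)\ne0$.

As $\ell\to0$, the difference between $\int_0^1K(t-\ell s)\psi(s)\,ds$ and $K(t)\hat\psi(0)$ tends to zero uniformly for $t\in[\ell,T]$. If $K$ has no zeros, this integral does not vanish when $\ell$ is small. Hence $a=0$ and $\Lambda f=0$. *This proves item 2 of Theorem 5.*

## 5 Lack of controllability without the weight

In this section we prove item 3 of Theorem 3. For a large integer $N$ we put $\lambda=N^{1/d}$, so that $\lambda_n\asymp\lambda$ for $N<n\le2N$.

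**Lemma 11.** *For $x,y\in\partial\Omega$,*
$$\sum_{N<n\le2N}|\Psi_n(x)|^2\le CN,\qquad\sum_{N<n\le2N}|\Psi_n(x)-\Psi_n(y)|^2\le CN\lambda|x-y| .$$

*Proof.* The Dirichlet heat kernel is bounded by $(4\pi t)^{-d/2}$. Taking $t=\lambda^{-2}$, we get $\sum_{n\le2N}\phi_n(x)^2\le C\lambda^d$.

Let $v=\sum_{N<n\le2N}\alpha_n\phi_n/\lambda_n$ with $\sum|\alpha_n|^2=1$. Then
$$\|v\|_{L^\infty}\le C\lambda^{d/2-1},\qquad\|\Delta v\|_{L^2}\le C\lambda,\qquad\|\Delta v\|_{L^\infty}\le C\lambda^{d/2+1}.$$
So $\|\Delta v\|_{L^{2d}}\le C\lambda^{(d+1)/2}$. The $W^{2,2d}$ estimate for the Dirichlet problem [4, Ch. 9] and Morrey's inequality give $\|\nabla v\|_{C^{1/2}}\le C\lambda^{(d+1)/2}$. By interpolation,
$$\|\nabla v\|_{L^\infty}\le C\big(\lambda\|v\|_{L^\infty}+\lambda^{-1/2}\|\nabla v\|_{C^{1/2}}\big)\le C\lambda^{d/2}.$$
The normal to $\partial\Omega$ is Lipschitz, so the same two bounds hold for $\gamma_1v=\sum\alpha_n\Psi_n$. We conclude by taking the supremum over $\alpha$. ∎

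In the case of impulses, put
$$Y_n(s)=Z_n(T-s),\qquad u_n=\Psi_nY_n(\tau).$$
In the case of rectangular pulses, put
$$Y_n(s)=\lambda_n\int_s^TZ_n(T-t)\,dt,\qquad u_n=\Psi_n\big[Y_n(\tau)-Y_n(\sigma)\big].$$
In both cases $|Y_n|\le C$ and $|Y_n'|\le C\lambda_n$, by (1.8).

Suppose that item 3 fails in one of the two cases. Then every complex sequence $c\in l^2$ has the form $c_n=\int_\Gamma au_n\,d\Gamma$ with $a\in U$. For finitely supported $\alpha$ we have $|\sum\alpha_nc_n|\le\|a\|\,\|\sum\alpha_nu_n\|$. The Banach–Steinhaus theorem gives
$$\|\alpha\|_{l^2}\le C_0\Big\|\sum\alpha_nu_n\Big\|_{L^2(\Gamma)}. \tag{5.1}$$

Let $O_N\alpha=\sum_{N<n\le2N}\alpha_nu_n$ for $\alpha\in\mathbb C^N$. We claim that for every $\epsilon\in(0,1)$ there is a decomposition
$$O_N=O_N'+O_N'',\qquad\operatorname{rank}O_N'=o(N),\qquad\|O_N''\|_{HS}^2\le C\epsilon N. \tag{5.2}$$
Here $HS$ denotes the Hilbert–Schmidt norm, and $C$ is independent of $\epsilon$ and $N$.

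It suffices to treat the functions $\Psi_nY_n(\tau)$. By Lemma 11, the vector $\mathbf u(x,t)=(\Psi_n(x)Y_n(t))_{N<n\le2N}$ satisfies
$$|\mathbf u|^2\le CN,\qquad|\mathbf u(p)-\mathbf u(q)|^2\le CN\lambda|p-q|\quad\text{if }\lambda|p-q|\le1. \tag{5.3}$$
By Lusin's theorem, $\tau$ is continuous on a compact set $\Gamma'\subset\Gamma$ with $|\Gamma\setminus\Gamma'|\le\epsilon$. Cover $\Gamma'$ by $O(r^{1-d})$ sets of diameter $r/2$. On these sets the oscillation of $\tau$ tends to zero uniformly as $r\to0$. So the graph of $\tau$ over $\Gamma'$ splits into $o(r^{-d})$ measurable pieces of diameter at most $r$. With $r=\epsilon/\lambda$, there are $o(N)$ pieces.

On each piece replace $\mathbf u(x,\tau(x))$ by one of its values there, and replace it by zero outside $\Gamma'$. This defines an operator $O_N'$ of rank $o(N)$, and (5.3) gives the bound for $O_N''$. So (5.2) holds.

For large $N$, the kernel of $O_N'$ has dimension at least $N/2$. Applying (5.1) to an orthonormal basis of this kernel, we find $N/2\le C_0^2C\epsilon N$. This is false for small $\epsilon$. *The proof of Theorem 3 is complete.*

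**Remark 12.** Let $\tau$ be Hölder continuous with exponent $\beta\in(0,1]$. Its graph splits into $O(r^{\beta-d})$ pieces of diameter $r$. If $r$ is a large multiple of $N^{-1/(d-\beta)}$, the same construction gives
$$\operatorname{rank}O_N'\le N/2,\qquad\|O_N''\|^2_{HS}\le CN\lambda^{-\beta/(d-\beta)}.$$
Reachability of $X_s$ would give (5.1) with $\{\lambda_n^{-s}\alpha_n\}$ on the left. So the impulses cannot reach all of $X_s$ when $2s<\beta/(d-\beta)$. In particular, for a logarithmic weight the function $\tau$ of Theorem 3 cannot be Hölder continuous.

## Appendix

We prove Lemma 9 and then apply it to abstract systems. We shall construct positive probability densities $\mu_j(x,\cdot)$ on $\Theta$ which concentrate at a point $\vartheta(x)$. Their increments oscillate so fast in $x$ that $J$ makes them small.

**The space $G$.** A *test function* is a finite sum of products $\mathbf 1_E(x)h(\theta)$, with $E\subset\Gamma$ measurable and $h\in C_c^\infty(\Theta)$. Let $\{e_i\}$ be an orthonormal basis of $L^2(\Theta;U)$ made of test functions, and let $\Pi_n$ project onto its first $n$ elements.

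Since $\tilde R$ is compact, we can choose $0=n_0<n_1<\cdots$ with $\|(I-\Pi_{n_j})\tilde R\|\le4^{-j}$ for $j\ge1$. Put
$$G_j=\operatorname{span}\{e_i:\ n_j<i\le n_{j+1}\},$$
$$G=\Big\{g=\sum_{j\ge0}g^j:\ g^j\in G_j,\ \ \|g\|_G=\sum_j2^j\|g^j\|_{L^2}<\infty\Big\}.$$
Item 1 of the lemma follows.

**The densities.** Let $\mu_0=1/|\Theta|$. We construct finite partitions $\mathcal P_j$ of $\Gamma$, each refining the previous one, and functions $\mu_j(x,\theta)$, smooth in $\theta\in\overline\Theta$, with the following properties.

* (i) The function $\mu_j$ and the elements of $G_0+\dots+G_j$ are independent of $x$ on each cell of $\mathcal P_j$.
* (ii) We have $\int_\Theta\mu_j\,d\theta=1$ and $\mu_j=4^{-j}\mu_0+\nu_j$, where $\nu_j(x,\cdot)\ge0$ is supported in a set of diameter at most $2^{-j}$.
* (iii) The average of $\mu_{j+1}$ over each cell of $\mathcal P_j$ is $\mu_j$.
* (iv) For $i\le j$ and $g\in G_0+\dots+G_i$,
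$$\Big\|J\Big[\frac g{\mu_i}(\mu_{j+1}-\mu_j)\Big]\Big\|_{H^2(\Theta;V)}\le2^{-j-1}\|g\|_{L^2}.$$

Choose $\mathcal P_0$ so that (i) holds. Suppose that $\mathcal P_j$ and $\mu_j$ have been constructed. Let $\{\chi_l\}$ be a finite smooth partition of unity on $\overline\Theta$, whose elements are nonnegative, nonzero, and supported in sets of diameter at most $2^{-j-1}$. On a cell $E\in\mathcal P_j$ put
$$\tilde\nu=\mu_j-4^{-j-1}\mu_0>0,\qquad p_l=\frac{\int_\Theta\chi_l\tilde\nu\,d\theta}{\int_\Theta\tilde\nu\,d\theta}>0 .$$
Divide $E$ into sets $E_l$ with $|E_l|=p_l|E|$, and define $\nu_{j+1}=\chi_l\tilde\nu/p_l$ on $E_l$. Then (ii) holds for $j+1$, and on $E$ we have
$$\mu_{j+1}-\mu_j=\sum_l(\mathbf 1_{E_l}-p_l\mathbf 1_E)\,\frac{\chi_l\tilde\nu}{p_l}. \tag{A.1}$$
This gives (iii).

To obtain (iv) we choose the sets $E_l$ suitably. Since $J$ is compact and simple functions are dense in $U$, for every $\kappa>0$ there is a finite partition $\mathcal Q$ of $\Gamma$ such that $\|Ju\|\le\kappa\|u\|$ whenever $u$ has zero mean on each cell of $\mathcal Q$. Since there are no atoms, the intersection of $E$ with each of these cells can be divided in the proportions $p_l$. With this choice,
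$$\|J(\mathbf 1_{E_l}-p_l\mathbf 1_E)\|\le\kappa|\Gamma|^{1/2}.$$
The functions of $\theta$ in (A.1) do not depend on $\kappa$. The functions $g/\mu_i$ in (iv) lie in a finite dimensional space of test functions which are independent of $x$ on $E$. So (iv) holds when $\kappa$ is small. Finally, we refine the partition formed by the sets $E_l$ to obtain $\mathcal P_{j+1}$ with property (i).

**The map $\vartheta$.** By (i) and (iii), the barycentres $\int_\Theta\theta\,\mu_j(x,\theta)\,d\theta$ form a bounded martingale. They converge almost everywhere to a measurable function $\vartheta(x)\in\overline\Theta$. By (ii), the measures $\mu_j(x,\theta)\,d\theta$ then converge weakly to the unit mass at $\vartheta(x)$.

Let $A(x,\theta)$ be continuous in $\theta\in\overline\Theta$ and independent of $x$ on the cells of $\mathcal P_i$. Dominated convergence and (iii) give
$$\int_\Gamma A(x,\vartheta(x))\,d\Gamma=\lim_j\int_\Gamma\!\int_\Theta A\mu_j\,d\theta\,d\Gamma=\int_\Gamma\!\int_\Theta A\mu_i\,d\theta\,d\Gamma. \tag{A.2}$$
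The case $i=0$ shows that $\vartheta$ is uniformly distributed. So $\vartheta$ takes values in $\Theta$, after a change on a null set.

**The operators $S$ and $Q$.** Choose an integer $N\ge0$ with $2^{-N}\le\epsilon$. For $g\in G_j$ let $i=\max\{j,N\}$, and put
$$(Sg)(x)=\frac{g(x,\vartheta(x))}{\mu_i(x,\vartheta(x))},\qquad Qg=\sum_{q\ge i}J\Big[\frac g{\mu_i}(\mu_{q+1}-\mu_q)\Big].$$
By (A.2), (ii) and (iv),
$$\|Sg\|_U^2=\int_\Gamma\!\int_\Theta\frac{|g|^2}{\mu_i}\,d\theta\,d\Gamma\le|\Theta|\,4^{N+j}\|g\|_{L^2}^2,\qquad\|Qg\|_{H^2}\le2^{-N}\|g\|_{L^2}.$$
So $S$ and $Q$ extend to continuous linear operators on $G$, and $\|Q\|\le\epsilon$.

For $g\in G_j$ and $m\in C(\overline\Theta)$, the functions
$$\int_\Theta m\,\frac{g}{\mu_i}\,\mu_q\,d\theta$$
converge boundedly and almost everywhere to $m(\vartheta)Sg$ as $q\to\infty$. Hence they converge in $U$. Their images under $J$ converge to the right side of (3.1), because the series for $Qg$ telescopes. This proves (3.1) on each $G_j$, and by continuity on $G$. ∎

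We now consider a system $z'=\mathsf Az+\mathsf Bf$, $z(0)=0$, in a Hilbert space $X$. The operator $\mathsf A$ generates a strongly continuous semigroup, and $\mathsf B$ is an admissible control operator on $U=L^2(\Gamma)$ in the sense of [12]. The impulse (1.3) is the derivative of $F(t)=a\mathbf 1_{\{\tau\le t\}}$. The state it produces is defined by integration by parts:
$$z(T)=\mathsf BF(T)+\mathsf A\int_0^Te^{(T-t)\mathsf A}\mathsf BF(t)\,dt .$$

**Theorem 13.** *Let $\Gamma$ be as in Lemma 9. Assume that $\mathsf A$ has compact resolvent and that the system is exactly controllable at time $T$ with controls in $L^2(0,T;U)$. Let $Y$ be a Banach space with $\operatorname{dom}\mathsf A\subset Y\subset X$, the first embedding being continuous and the second compact. Then there is a measurable $\tau:\Gamma\to(0,T)$ such that the system is $Y$-controllable with the impulses (1.3).*

*Proof.* Fix a large real $\beta$ and put $J=(\beta-\mathsf A)^{-1}\mathsf B:U\to X$. The resolvent identity gives
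$$J=(s-\mathsf A)^{-1}\mathsf B+(s-\beta)(s-\mathsf A)^{-1}J .$$
By admissibility, the first term has norm $O(s^{-1/2})$ as $s\to+\infty$ [12, Ch. 4]. The second term is compact, so $J$ is compact.

Let $\tilde R:X\to L^2(0,T;U)$ be a continuous linear right inverse of the control map. We apply Lemma 9 with $p=1$ to $J$ and to the restriction of $\tilde R$ to $Y$, and we put $\tau=\vartheta$.

For $y\in Y$ let $g=\tilde Ry$ and $a=Sg$. By dominated convergence, (3.1) also holds for $m=\mathbf 1_{[0,t]}$. So $JF(t)=\int_0^t(Jg+Qg)\,ds$. Since $\mathsf B=(\beta-\mathsf A)J$, the final state is
$$z(T)=y+(\beta-\mathsf A)\int_0^Te^{(T-t)\mathsf A}(Qg)(t)\,dt .$$
We have $Qg\in H^2_0(0,T;X)$. Two integrations by parts show that the last term belongs to $\operatorname{dom}\mathsf A$, with graph norm at most $C\epsilon\|y\|_Y$. For small $\epsilon$, the map $y\mapsto z(T)$ is therefore an isomorphism of $Y$. Composing its inverse with $S\tilde R$ gives the required amplitude. ∎
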